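# The Exact Exponent of Branch-and-Bound for Highly Undersampled Gaussian Modulo Compressed Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sparse vector can be recovered from modulo measurements by a mixed integer linear program (MILP) that minimizes the ℓ₁ norm. We ask how small a branch-and-bound tree for this program can be. For every matrix of full row rank, we prove a lower bound that allows branching on arbitrary integer combinations of the fold counts, together with any number of split cuts of limited rank at every node. We then match the bound for an $m\times N$ standard Gaussian matrix. Suppose that $x$ is $s$-sparse, $\|x\|_1\ge c\sqrt s$, $\|x\|_\infty=o(\|x\|_1)$, and $\|x\|_1^2\ln N\ll m\le N^{o(1)}$. With high probability, the MILP recovers $x$, and the smallest tree proving optimality has $N^{(4+o(1))\|x\|_1^2}$ leaves. If branching is restricted to single variables, the constant $4$ becomes $8\ln 2$. Split cuts of rank $o(\|x\|_1^2)$ change neither constant. For Gaussian matrices with $m\le\delta N$, $\delta<1$, the tree has $e^{\Omega(\|x\|_1^2)}$ leaves whenever the MILP recovers $x$.**

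***Index Terms*—Modulo compressed sensing, ℓ₁ recovery, branch-and-bound, split cuts.**

## I. Introduction

A self-reset analog to digital converter avoids clipping by recording its input modulo a fixed period [2]. In modulo compressed sensing (modulo-CS), such converters record linear measurements of a sparse vector. The decoder must then find both the vector and the number of times that each measurement was folded. Algorithms for this task were given in [3], for measurements spanning two periods, and in [4], for a Bernoulli–Gaussian prior. The stability of the folded measurement map was analyzed in [5].

Prasanna, Sriram and Murthy [1] showed that $2s+1$ modulo measurements are necessary and sufficient to identify all $s$-sparse vectors. As a decoder, they proposed an MILP in which the fold counts are the integer variables. They describe branch-and-bound as an efficient way to solve it, and report experiments in dimension $50$. Whether a good branching rule, or the cutting planes of a modern solver, can make this decoder scale is not addressed there.

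Lower bounds that hold for all branching rules are known for other programs. Dadush and Tiwari [6] proved an exponential bound for a cross-polytope and for a compact mixed integer formulation of it. Dey, Dubey and Molinaro [7] found the exact tree size for that polytope. They also obtained $2^{\Omega(n)}$ bounds for its Gaussian perturbations, which have $n$ variables and exponentially many constraints. Gläser and Pfetsch [8] proved $2^{n^{\Omega(1)}}$ bounds for compact integer programs, including random CNF formulas. Exact growth rates are known in abstract models, where the gain from each branching is prescribed [9], [10]. We know of no earlier tree size bound for the modulo-CS program.

In this paper, we determine how far the choice of branchings and low-rank cuts can improve the decoder of [1]. Our contributions are as follows.

1) For every matrix of full row rank, we bound the objective value that can be certified with $L$ leaves and split cuts of rank $k$ (Theorem 1).
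2) For standard Gaussian matrices with $m\le\delta N$, $\delta<1$, we deduce that certifying the value $R$ takes $e^{\Omega(R^2)}$ leaves, even with cuts of rank proportional to $R^2$ (Corollary 1).
3) For Gaussian matrices with $m\gg\|x\|_1^2\ln N$, and signals with $\|x\|_1\ge c\sqrt s$ and no dominant entry, we construct trees that prove optimality (Theorem 2). When $m=N^{o(1)}$, their exponents match the lower bounds, both for general branching and for branching on variables (Corollary 2).

The lower bounds concern the solvers described in Section II, and not all recovery algorithms.

Several ingredients have precedents. Averaging the integer points of a well-populated leaf is in the spirit of [7]. Our induction on rank follows the pattern of [11], and our choice of a conditioning event is an energy increment argument, as in regularity lemmas. The upper bound uses multiplicative weights [12].

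*Notation:* The columns of $A\in\mathbb R^{m\times N}$ are $a_1,\dots,a_N$, and $A_{\mathcal J}$ consists of the rows indexed by $\mathcal J$. The fractional part is $[\![\cdot]\!]$, and $\|\cdot\|$ is the Euclidean or spectral norm. A *Gaussian* matrix has independent $\mathcal N(0,1)$ entries. The variance $1/m$ used in [1] corresponds to replacing $x$ by $x/\sqrt m$. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$.

## II. The MILP and Its Search Trees

Let $x\in\mathbb R^N$ be $s$-sparse, with $s<N/2$. We observe $z=[\![Ax]\!]$, and $v^*=Ax-z\in\mathbb Z^m$ is the vector of fold counts. The decoder of [1] solves

$$\min_{w,v}\ \|w\|_1\quad\text{subject to}\quad Aw=z+v,\ \ v\in\mathbb Z^m. \tag{P$_1$}$$

Its MILP form writes $w=x^+-x^-$ with $x^\pm\ge0$. Equivalently, with $t=x^++x^-$, it minimizes $\sum_jt_j$ subject to $|w_j|\le t_j$ and $v=Aw-z\in\mathbb Z^m$.

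A *split* is a disjunction

$$\pi^Tv\le\pi_0\quad\text{or}\quad\pi^Tv\ge\pi_0+1,\qquad(\pi,\pi_0)\in\mathbb Z^m\times\mathbb Z. \tag{1}$$

A *tree* is a finite binary tree with a split at every internal node. It is a *variable tree* if every $\pi$ is a signed coordinate vector. The inequalities on the path to a node define a polyhedron $\mathcal C\subseteq\mathbb R^m$, and the polyhedra of the leaves partition $\mathbb Z^m$. The relaxation at the node is

$$\mathcal P_0(\mathcal C)=\{(w,t):\ |w_j|\le t_j\text{ for all }j,\ \ Aw-z\in\mathcal C\}.$$

The split closures [13] are defined recursively. For each split, take the convex hull of the points of $\mathcal P_{k-1}(\mathcal C)$ that satisfy (1) with $v=Aw-z$. Then $\mathcal P_k(\mathcal C)$ is the intersection of these hulls over all splits. Let $\mathrm{val}_k(\mathcal C)$ be the infimum of $\sum_jt_j$ over $\mathcal P_k(\mathcal C)$, with $\inf\emptyset=\infty$.

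**Definition 1.** *A tree certifies $R$ at rank $k$ if $\mathrm{val}_k(\mathcal C)\ge R$ at every leaf.*

Consider a solver that branches on splits and adds, at any nodes, any number of split cuts of rank at most $k$. Such cuts include Gomory mixed integer cuts, and may involve the continuous variables. Each cut is valid for $\mathcal P_k(\mathcal C)$ at all leaves below the node where it was added. Hence, when the solver terminates, its tree certifies the optimal value at rank $k$. If the MILP recovers $x$, that value is $\|x\|_1$.

The solver may use an incumbent solution for pruning. The model excludes cuts derived from the incumbent's objective value, and branching on continuous variables.

## III. Lower Bounds

### A. Arbitrary Matrices

Let $A$ have full row rank, and define the positive numbers

$$r=\min_{\|\theta\|=1}\|A^T\theta\|_\infty,\qquad \varrho=\min_{\|\theta\|=1}\frac{\|A^T\theta\|_1}{N}.$$

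Comparing support functions shows that each $y\in\mathbb R^m$ has representations

$$y=Aw,\ \ \|w\|_1\le\frac{\|y\|}{r},\qquad\text{and}\qquad y=Ad,\ \ \|d\|_\infty\le\frac{\|y\|}{N\varrho}. \tag{2}$$

For a random vector $Y$ and an event $F$ of positive probability, write $y_F=\mathbb E[Y\mid F]$. The next lemma shows that cuts are weak at a node if conditioning cannot move the mean far.

**Lemma 1.** *Let $Y$ be finitely supported, with $Y-z\in\mathcal C\cap\mathbb Z^m$ and mean $\bar y$. Suppose that for some $y_0\in\mathbb R^m$ and $\lambda>0$, every event $F$ of positive probability satisfies*

$$\|y_F-y_0\|^2\le\|\bar y-y_0\|^2+\lambda\ln\frac1{\mathbb P(F)}. \tag{3}$$

*Then $\mathrm{val}_k(\mathcal C)\le\|\bar y\|/r+\sqrt{\lambda k\ln2}/\varrho$.*

*Proof.* Set

$$D_k(F)=\|\bar y-y_0\|^2-\|y_F-y_0\|^2+\lambda\ln\frac{2^k}{\mathbb P(F)}\ \ge0.$$

We prove by induction on $k$ that $(w,t)\in\mathcal P_k(\mathcal C)$ whenever, for some $F$,

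$$Aw=y_F\quad\text{and}\quad t_j^2\ge w_j^2+\frac{D_k(F)}{(N\varrho)^2},\ \ t_j\ge0,\quad\text{for all }j. \tag{4}$$

For $k=0$ this holds because $y_F-z\in\mathcal C$, by convexity.

Let $k\ge1$ and fix a split. Applied to $Y-z$, it partitions $F$ into events $F_0,F_1$ with conditional probabilities $p_0,p_1$. If one of these is zero, then $Aw-z$ satisfies (1), and $(w,t)\in\mathcal P_{k-1}(\mathcal C)$ because $D_{k-1}\le D_k$.

Otherwise, put $\Delta=y_{F_1}-y_{F_0}$. By (2), choose $d$ with $Ad=\Delta$ and $\|d\|_\infty\le\|\Delta\|/(N\varrho)$. Define

$$w^0=w-p_1d,\qquad w^1=w+p_0d,\qquad t^i_j=\Big((w_j^i)^2+\frac{D_{k-1}(F_i)}{(N\varrho)^2}\Big)^{1/2}.$$

Then $Aw^i=y_{F_i}$, so $Aw^i-z$ lies on side $i$ of the split. Also, $w=p_0w^0+p_1w^1$. The variance identity, and the bound $\ln 2$ on binary entropy, give

$$\sum_ip_i(w^i_j)^2\le w_j^2+\frac{p_0p_1\|\Delta\|^2}{(N\varrho)^2},\qquad \sum_ip_iD_{k-1}(F_i)\le D_k(F)-p_0p_1\|\Delta\|^2.$$

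By concavity of the square root, $p_0t^0+p_1t^1\le t$ coordinatewise. Add the difference to both $t^0$ and $t^1$. Both points $(w^i,t^i)$ satisfy (4) for $k-1$, so they lie in $\mathcal P_{k-1}(\mathcal C)$, and their weighted average is $(w,t)$. The split was arbitrary, which completes the induction.

Finally, take $F$ to be the whole space, so that $D_k(F)=\lambda k\ln2$. By (2), choose $w$ with $Aw=\bar y$ and $\|w\|_1\le\|\bar y\|/r$. Then $t_j=|w_j|+\sqrt{\lambda k\ln 2}/(N\varrho)$ satisfies (4) and gives the bound. ∎

**Theorem 1** (Lower bound). *Let $A$ have full row rank, and let $z\in[0,1)^m$. If a tree with $L$ leaves certifies $R\ge0$ at rank $k$, then*

$$R^{2/3}\le\Big(\frac{\ln L}{2r^2}\Big)^{1/3}+\Big(\frac{k\ln2}{2\varrho^2}\Big)^{1/3}. \tag{5}$$

*If it is a variable tree, then also*

$$R\le\Big(\frac{\ln L}{4r^2\ln2}\Big)^{1/2}+\Big(\frac{k\ln2}{2\varrho^2}\Big)^{1/2}. \tag{6}$$

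*Proof.* Suppose that $Y$ has independent coordinates, each confined to an interval of length one. Hoeffding's lemma and Jensen's inequality give $\mathbb P(F)e^{\langle\theta,y_F-\bar y\rangle}\le e^{\|\theta\|^2/8}$. Taking $\theta=4(y_F-\bar y)$ yields

$$\|y_F-\bar y\|^2\le\tfrac12\ln(1/\mathbb P(F)). \tag{7}$$

To prove (5), let $Y_i=z_i-1$ with probability $z_i$, and $Y_i=z_i$ otherwise, independently. Then $\bar y=0$ and $Y-z\in\mathbb Z^m$. For some leaf $\mathcal C$, the event $E_0=\{Y-z\in\mathcal C\}$ has probability at least $1/L$.

Fix $\epsilon>0$ and put $\lambda=(1+\epsilon)/(2\epsilon)$. Among the finitely many events $E\subseteq E_0$ of positive probability, choose one that maximizes

$$\|y_E\|^2+\lambda\ln\mathbb P(E).$$

By maximality, the law of $Y$ given $E$ satisfies (3) with $y_0=0$. Let $\ell=\ln(1/\mathbb P(E))$. Using (7), and then comparing $E$ with $E_0$, we get

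$$\ell/2-\lambda\ell\ \ge\ \|y_E\|^2-\lambda\ell\ \ge\ -\lambda\ln L.$$

Thus $\ell\le(1+\epsilon)\ln L$, and $\|y_E\|^2\le\frac{1+\epsilon}2\ln L$ by (7). Lemma 1 now gives

$$R\le\sqrt{1+\epsilon}\,\big(U+V/\sqrt\epsilon\big),\qquad U=\frac{\sqrt{(\ln L)/2}}{r},\quad V=\frac{\sqrt{(k\ln2)/2}}{\varrho}.$$

Take $\epsilon=(V/U)^{2/3}$, or the corresponding limit if $UV=0$. The right side becomes $(U^{2/3}+V^{2/3})^{3/2}$, which proves (5).

In a variable tree, every node is a box with integer or infinite bounds. Give it the weight $16^{-\operatorname{dist}(-z,\mathcal C)^2}$, or zero if it is empty. We claim that the two children of a node have total weight at least that of the node.

This is clear if the point $c\in\mathcal C$ nearest to $-z$ belongs to a child. Otherwise, the branching coordinate has $c_i=-z_i\notin\mathbb Z$. The squared distance then grows by $(\frac12+f)^2$ in one child and by $(\frac12-f)^2$ in the other, for some $|f|<\frac12$. The ratio of the weights is

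$$16^{-(1/2+f)^2}+16^{-(1/2-f)^2}=16^{-f^2}\cosh(f\ln16).$$

Its logarithm is a concave function of $f^2$, vanishes at $f^2=0$, and equals $\ln(17/16)$ at $f^2=1/4$. The ratio is therefore at least one, as claimed.

The root has weight one, so some leaf has $\|c+z\|^2\le\ln L/(4\ln2)$. Round the coordinates of $c$ independently to adjacent integers, preserving their means. The result stays in the box. Add $z$ to obtain $Y$. By (7), Lemma 1 applies with $y_0=\bar y=c+z$ and $\lambda=1/2$, and gives (6). ∎

*Remark 1:* Since $r\ge\sigma_{\min}(A)/\sqrt N$, a tree without cuts has $\ln L\ge2\sigma_{\min}(A)^2R^2/N$. In particular, every design with $AA^T=NI$ requires $e^{2R^2}$ leaves.

*Remark 2:* The rank hypothesis cannot be dropped. Suppose that ordinary basis pursuit recovers $x$ from $Ax$. Put $H=\|x\|_1\max_{i,j}|A_{ij}|$, take $Q>2H+1$, and append the row $\sum_iQ^{-i}A_{\{i\}}$.

If $\|w\|_1\le\|x\|_1$, then $y=A(w-x)$ has $|y_i|\le2H$, so $|\sum_iQ^{-i}y_i|<1$. If this sum vanishes and $y_1=\dots=y_{i-1}=0$, then $|y_i|<1$. Branch on $v_{m+1},v_1,\dots,v_m$ in turn, into the cases below, equal to and above the true value. Only the middle case survives each time, so $2m+3$ leaves certify $\|x\|_1$. This construction needs exponentially fine precision.

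### B. Gaussian Matrices

The following estimates are of a classical kind (see, e.g., [14]). We include their proofs.

**Lemma 2.** *Let $A$ be Gaussian.*

1) *If $m\le\delta N$ for a fixed $\delta<1$, then w.h.p. $r\ge\varrho\ge c_\delta:=70^{-1/(1-\delta)}$.*
2) *If $N/m\to\infty$, then w.h.p. $r^2\ge(2-o(1))\ln(N/m)$.*

*Proof.* Write $c=c_\delta$. For a unit vector $\theta$, bounding the Gaussian density by its maximum gives

$$\mathbb P(\|A^T\theta\|_1\le2cN)\le\frac{(4cN)^N}{N!\,(2\pi)^{N/2}}\le(5c)^N.$$

W.h.p. $\|A\|\le3\sqrt N$. In that case, $\varrho<c$ forces $\|A^T\theta\|_1\le2cN$ at some point of a fixed $c/3$-net of the sphere. The net can be chosen with at most $(7/c)^m$ points, so this has probability at most $(35c^{1-\delta})^N=2^{-N}$. The inequality $r\ge\varrho$ always holds.

For the second part, $r$ is the least distance from the origin to a facet of $\operatorname{conv}\{\pm a_j\}$. The hyperplane of a facet is determined by $m$ signed columns. If its unit normal is $\theta$ and its distance is below $u$, then the other $N-m$ columns all satisfy $|\langle a_j,\theta\rangle|<u$. Hence

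$$\mathbb P(r<u)\le(2eN/m)^m\exp\big(-(N-m)\,\mathbb P(|g|\ge u)\big),\qquad g\sim\mathcal N(0,1).$$

Fix $\epsilon\in(0,1)$ and let $u^2=2(1-\epsilon)\ln(N/m)$. Eventually $\mathbb P(|g|\ge u)\ge(m/N)^{1-\epsilon/2}$, and the bound tends to zero. ∎

Substituting these estimates into Theorem 1 gives the following.

**Corollary 1.** *Let $A$ be Gaussian. W.h.p., the following hold for every $z$ and every tree with $L$ leaves that certifies $R$ at rank $k$.*

1) *If $m\le\delta N$ for a fixed $\delta<1$, there is a constant $c>0$, depending only on $\delta$, such that $k\le cR^2$ implies $\ln L\ge cR^2$.*
2) *If $N/m\to\infty$ and $k=o(R^2)$, then $\ln L\ge(4-o(1))R^2\ln(N/m)$. For variable trees, $4$ can be replaced by $8\ln2$.*

*Remark 3:* In the experiments of [1], $m$ and $s$ are fixed fractions of $N$, the matrix has variance $1/m$, and the nonzero entries have a fixed distribution. In our normalization, this gives $\|x\|_1^2=\Theta(N)$ w.h.p. Thus, for $m/N$ fixed below one and $N\to\infty$, every run that recovers $x$ has $e^{\Omega(N)}$ leaves, even with cuts of rank up to a small multiple of $N$.

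## IV. Matching Trees

We now show that the constants $4$ and $8\ln2$ are attained.

**Theorem 2** (Upper bound). *Let $A$ be Gaussian, let $x$ be a deterministic $s$-sparse vector, and put $R=\|x\|_1$. Suppose that, for a fixed $c_0>0$,*

$$R\ge c_0\sqrt s,\qquad\|x\|_\infty=o(R),\qquad\frac{m}{R^2\ln N}\to\infty. \tag{8}$$

*Then w.h.p. $x$ is the unique solution of* (P$_1$)*. Moreover, w.h.p. $R$ is certified at rank zero by a tree with $\ln L\le(4+o(1))R^2\ln N$, and by a variable tree with $\ln L\le(8\ln2+o(1))R^2\ln N$.*

The first condition in (8) implies $\|x\|_2\ge c_0$, so a constant fraction of the measurements is folded. The first two conditions imply $R\to\infty$. Throughout the proof, $\epsilon\in(0,1/4)$ is fixed.

### A. Branching Directions and Good Rows

We need an integer $b$, a number $\tau>0$, and a finite set $\Theta$ of unit vectors in $\mathbb R^b$, each proportional to an integer vector, such that

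$$\min_i|y_i|\ge\tfrac12-\epsilon\quad\Longrightarrow\quad\max_{\theta\in\Theta}\langle\theta,y\rangle\ge\tau. \tag{9}$$

The cost of such a system is $\Gamma=\tau^{-2}\ln|\Theta|$.

For variable trees, take $b=1$, $\Theta=\{\pm1\}$ and $\tau=\frac12-\epsilon$. Then $\Gamma\to4\ln2$ as $\epsilon\to0$.

For general trees, we use Wyner's covering theorem [15]. As $b\to\infty$, there are $(1-\epsilon^2)^{-b/2}e^{o(b)}$ unit vectors such that every unit vector has inner product at least $\epsilon$ with one of them. Perturb them to rational directions, reducing this bound to $\epsilon(1-\epsilon)$. Then (9) holds with $\tau=\epsilon(1-\epsilon)(\frac12-\epsilon)\sqrt b$. Choosing $b=b(\epsilon)$ large enough gives $\Gamma\to2$ as $\epsilon\to0$.

Next, let $\omega$ be a probability vector on $\{1,\dots,N\}$, and let $u\in\mathbb R^N$. A $b\times N$ block $B$ with columns $g_j$ is *$M$-good* for $(\omega,u)$ if:

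- (G1) every entry of $Bu$ is within $\epsilon$ of $\mathbb Z+\frac12$;
- (G2) $\sum_j\omega_jg_jg_j^T\preceq(1+\epsilon)I$;
- (G3) $\sum_j\omega_j\|g_j\|^3e^{\|g_j\|}\le M$.

**Lemma 3.** *Fix $b$, $\epsilon$ and $\eta>0$. For every sufficiently small $\kappa>0$, there are $M,p>0$, depending only on $b,\epsilon,\eta,\kappa$, with the following property. If $\mathcal H=\{j:\omega_j>\kappa\}$ and $\|u_{\mathcal H^c}\|\ge\eta$, then a Gaussian block is $M$-good with probability at least $p$.*

*Proof.* Since $|\mathcal H|\le1/\kappa$, the event that $\|g_j\|\le1$ for all $j\in\mathcal H$ has probability at least $\mathbb P(\|g_1\|\le1)^{1/\kappa}$. Condition on any such values of these columns. They contribute at most $(\sum_{\mathcal H}\omega_j)I$ to (G2), and at most $e$ to (G3).

The entries of $Bu$ are now independent normal variables of variance at least $\eta^2$. Their densities modulo one are bounded below in terms of $\eta$ alone, whatever their means. So (G1) has probability at least some $p_1=p_1(b,\epsilon,\eta)>0$. Also,

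$$\mathbb E\Big\|\sum_{j\notin\mathcal H}\omega_j(g_jg_j^T-I)\Big\|_F^2=b(b+1)\sum_{j\notin\mathcal H}\omega_j^2\le b(b+1)\kappa.$$

By Markov's inequality, (G2) fails with probability at most $p_1/3$ when $\kappa$ is small. Likewise, (G3) fails with probability at most $p_1/3$ when $M$ is large. Take $p=\frac13p_1\,\mathbb P(\|g_1\|\le1)^{1/\kappa}$. ∎

### B. Construction of the Tree

*Proof of Theorem 2.* The tree has two stages. The first isolates the integer vectors close to $v^*$, and the second eliminates all the others.

*Step 1: The first stage.* We use two facts from [16, Theorems 9.2 and 6.9]. There are absolute constants $C,c>0$ such that a Gaussian matrix with $n'\ge Cs\ln N$ rows, divided by $\sqrt{n'}$, has restricted isometry constant $\delta_{2s}\le1/4$ with probability at least $1-2e^{-cn'}$. For such a matrix, every $s$-sparse vector is the unique solution of basis pursuit.

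For a constant $\alpha\in(0,1/4)$, set

$$n=\lceil2Cs\ln N\rceil,\qquad h=\lceil\alpha n\rceil,\qquad T=(2e/\alpha)^{2\alpha n}.$$

By (8), $n=O(R^2\ln N)=o(m)$. Fix $\alpha$ so small that $\ln T\le\min\{cn/4,\ \epsilon R^2\ln N\}$. For large $N$, we have $\sum_{i\le h}\binom ni2^i\le T$. A union bound shows that, w.h.p., $A_{\mathcal J}/\sqrt{|\mathcal J|}$ has $\delta_{2s}\le1/4$ for every $\mathcal J\subseteq\{1,\dots,n\}$ with $|\mathcal J|>n-h$. Condition on the first $n$ rows, and assume this event.

For $i=1,\dots,n$, use two variable splits to separate

$$v_i\le v_i^*-1,\qquad v_i=v_i^*,\qquad v_i\ge v_i^*+1.$$

Call the two outer cases errors, and stop a path at its $h$-th error. There are at most $T$ terminal nodes.

At a terminal node with fewer than $h$ errors, every feasible $w$ satisfies $A_{\mathcal J}w=A_{\mathcal J}x$ for one of the above sets $\mathcal J$. So $x$ is the only possible feasible vector there with $\|w\|_1\le R$. These nodes become leaves.

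Every other terminal node has a sign pattern $\sigma\in\{0,\pm1\}^m$, with $h$ nonzero entries among the first $n$, such that its polyhedron satisfies

$$\langle\sigma,v+z\rangle\ge\beta_0:=\langle\sigma,Ax\rangle+h. \tag{10}$$

We grow a subtree below each of these nodes.

*Step 2: A potential.* Each active node carries a pair $(q,\beta)$ such that $\langle q,v+z\rangle\ge\beta$ on its polyhedron. We start with $(0,0)$. Put $\mu=\tau/R$ and

$$Z(q)=\sum_j2\cosh(\mu\langle a_j,q\rangle),\qquad\Psi=\beta-\frac R\mu\ln Z(q).$$

Initially $\Psi=-R^2\ln(2N)/\tau$.

If $\Psi\ge1$, then $\beta>R\|A^Tq\|_\infty$. Every feasible $w'$ satisfies $\beta\le\langle A^Tq,w'\rangle$, so none has $\|w'\|_1\le R$. In this case the node becomes a leaf.

The vector $q$ also determines weights and a trial signal:

$$\omega_j^\pm=\frac{e^{\pm\mu\langle a_j,q\rangle}}{Z(q)},\qquad\omega_j=\omega_j^++\omega_j^-,\qquad w_j=R(\omega_j^+-\omega_j^-),\qquad u=w-x.$$

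Note that $|w_j|\le R\omega_j$, so $\|w\|_1\le R$.

*Step 3: Keeping the trial signal away from $x$.* By (10), we may replace $(q,\beta)$ by $(q+\zeta\sigma,\beta+\zeta\beta_0)$ for any $\zeta\ge0$, without branching. Along this ray,

$$\frac{d\Psi}{d\zeta}=\beta_0-\langle\sigma,Aw\rangle=h-\langle\sigma,Au\rangle.$$

Increase $\zeta$ from zero until either $\Psi\ge1$ or $\langle\sigma,Au\rangle\ge h/2$. Until then the derivative exceeds $h/2$, so the process stops and $\Psi$ does not decrease. We make this adjustment at every active node. In the first case the node is a leaf, so assume the second.

Let $\mathcal S$ be the support of $x$. Since $\|w\|_1\le\|x\|_1$, we have $\|u\|_1\le2\|u_{\mathcal S}\|_1\le2\sqrt s\|u\|$. Splitting $u$ into groups of $s$ entries by decreasing magnitude, and applying the restricted isometry bound to each, gives

$$\|A_{\{1,\dots,n\}}u\|\le\sqrt{5n/4}\,\big(\|u\|+\|u\|_1/\sqrt s\big)\le4\sqrt n\,\|u\|.$$

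Thus $h/2\le4\sqrt{hn}\,\|u\|$, and $\|u\|\ge\eta_1:=\sqrt\alpha/8$.

Let $\kappa_1$ be admissible in Lemma 3 for $\eta_1$. If all $\omega_j\le\kappa_1$, the lemma applies with $\mathcal H=\emptyset$.

Otherwise, set $\eta_2=c_0\kappa_1/2$, choose $\kappa_2\le\kappa_1$ admissible for $\eta_2$, and let $\mathcal H=\{j:\omega_j>\kappa_2\}$. Then $\|w_{\mathcal H^c}\|_1\le(1-\kappa_1)R$. For large $N$, (8) gives

$$\|u_{\mathcal S\setminus\mathcal H}\|_1\ge R-\frac{\|x\|_\infty}{\kappa_2}-(1-\kappa_1)R\ge\frac{\kappa_1R}2.$$

Hence $\|u_{\mathcal H^c}\|\ge\eta_2$, and the lemma applies again. In both cases, a fresh Gaussian block is $M$-good with probability at least $p$, for constants $M,p$ independent of $N$ and of the node.

*Step 4: Branching.* Divide the last $m-n$ rows into $\nu=\lfloor(m-n)/b\rfloor$ blocks. At an active node, inspect in order the blocks not yet inspected on its path, until an $M$-good block $B=A_{\mathcal I}$ is found. Put $\hat v=Bw-z_{\mathcal I}$. Since $\hat v=Bu+v^*_{\mathcal I}$, (G1) places every entry of $\hat v$ within $\epsilon$ of a half-integer.

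For each $\theta=\pi/\|\pi\|\in\Theta$ in turn, with $\pi$ integral, split off the child

$$\pi^Tv_{\mathcal I}\ge\big\lceil\pi^T\hat v+\tau\|\pi\|\big\rceil.$$

These $|\Theta|$ children are active. The node that remains satisfies $\langle\theta,v_{\mathcal I}-\hat v\rangle<\tau$ for all $\theta\in\Theta$. There, branch on $v_i\le\lfloor\hat v_i\rfloor$ or $v_i\ge\lfloor\hat v_i\rfloor+1$ for each $i\in\mathcal I$. By (9), all $2^b$ resulting polyhedra are empty.

In the child belonging to $\theta$, we have $\langle\theta,(v+z)_{\mathcal I}\rangle\ge\langle\theta,Bw\rangle+\tau$. Extend $\theta$ by zeros, and give that child the pair

$$q'=q+\theta,\qquad\beta'=\beta+\langle\theta,Bw\rangle+\tau.$$

For large $N$, we have $\mu\le\min\{1,3\epsilon/M\}$. The inequality $e^y\le1+y+y^2/2+|y|^3e^{|y|}/6$, together with (G2) and (G3), gives

$$\frac{Z(q')}{Z(q)}=\sum_{j,\pm}\omega_j^\pm e^{\pm\mu\langle g_j,\theta\rangle}\le1+\frac\mu R\langle\theta,Bw\rangle+\frac{\mu^2}2(1+2\epsilon).$$

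Using $\ln(1+y)\le y$, we find that $\Psi$ increases by at least

$$\tau-\frac{R\mu}2(1+2\epsilon)=\tau\Big(\frac12-\epsilon\Big).$$

Every path therefore ends after at most

$$K=\left\lceil\frac{R^2\ln(2N)+\tau}{\tau^2(\frac12-\epsilon)}\right\rceil$$

such rounds, provided that it does not run out of blocks.

*Step 5: Counting.* Fix a node from Step 1 and a sequence in $\Theta^K$. Along the corresponding path, $(\omega,u)$ depends only on the first $n$ rows and the blocks already inspected. Each new block is thus good with conditional probability at least $p$.

By (8), $\nu/K\to\infty$. A Chernoff bound shows that the path runs out of blocks with probability at most $e^{-p\nu/8}$. There are at most $T|\Theta|^K=e^{O(K)}$ paths, so w.h.p. none runs out.

In the completed tree, no leaf admits a vector other than $x$ with ℓ₁ norm at most $R$. Hence $x$ is the unique solution of (P$_1$), and the tree certifies $R$. It has at most $T(2^b+1)|\Theta|^K$ leaves, so

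$$\ln L\le\Big(\epsilon+\frac{\Gamma}{\frac12-\epsilon}+o(1)\Big)R^2\ln N.$$

As $\epsilon\to0$, the constant tends to $4$ for the general system of directions, and to $8\ln2$ for the system with $b=1$. The latter uses only variable splits. ∎

*Remark 4:* The first stage uses $v^*$. Theorem 2 therefore bounds the size of the best proof of optimality, rather than the running time of a particular solver.

## V. The Exact Exponent

When $m=N^{o(1)}$, we have $\ln(N/m)\sim\ln N$. Corollary 1 and Theorem 2 then coincide.

**Corollary 2.** *Assume the hypotheses of Theorem 2, with $m=N^{o(1)}$ and $k=o(\|x\|_1^2)$. W.h.p., the MILP recovers $x$, and the least number of leaves needed to certify optimality at rank $k$ is*

$$N^{(4+o(1))\|x\|_1^2}\ \text{ for general trees},\qquad N^{(8\ln2+o(1))\|x\|_1^2}\ \text{ for variable trees}.$$

For example, the hypotheses hold when $s=\lceil\ln N\rceil$, the nonzero entries are $\pm1/\sqrt s$, and $m=\lceil\ln^3N\rceil$.

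*Remark 5:* Suppose that the nonzero entries have equal magnitude. Then $\|x\|_1^2=s\|x\|_2^2$, and $\|x\|_2$ is the standard deviation of a measurement, in periods. If this deviation is a constant larger than half a period, the best tree in Corollary 2 has more leaves than there are supports of size $s$.

## VI. Conclusions

We bounded the size of branch-and-bound trees for the modulo-CS MILP for every matrix of full row rank. For Gaussian matrices with $m=N^{o(1)}$, and under (8), we found the exact exponent. In this range, general splits reduce the exponent of variable branching by the factor $2\ln2$. Split cuts of rank $o(\|x\|_1^2)$ and additional measurements leave it unchanged.

The constant remains open when $m$ is a power of $N$ or proportional to $N$. It would also be useful to extend the lower bound to cuts of unrestricted rank, and to cuts that use the incumbent's objective value.
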